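# Migrations in Selfish Bin Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many migrations the agents in selfish bin covering, with proportional payoffs, need in order to reach an equilibrium from a given partition. Cao and Yang asked whether polynomially many suffice for a modified strong Nash equilibrium. They do not: with $n$ items and two bins, the only available sequence of migrations can have length $\Omega(2^{n/4}/n)$, and predicting its outcome is PSPACE-complete. The same holds for fireable Nash equilibria of types (II) and (III). When groups of at most $k$ agents migrate to the uncovered bin, with $k$ fixed, the longest sequence has length $\Theta(n^{k+1})$. In particular, the quadratic bound of Cao and Yang is tight. Finally, the price of stability of fireable equilibria falls from 1 to 1/2 once two agents from different bins may migrate together.

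## 1 Introduction

In the *selfish bin covering* problem (SBC) of Cao and Yang [3], each of $n$ agents owns an item of positive integer size $a_j<b$. A bin whose items have total size at least $b$ is *covered*. It earns one unit, which its members divide in proportion to their sizes. Other bins earn nothing. Every agent therefore wants to be in a covered bin that is as light as possible.

Which partitions are stable depends on which migrations are allowed. The fireable Nash equilibrium FNE(I) resists moves of one agent to the uncovered bin. For FNE(II) the migrant may also fire members of that bin, and for FNE(III) it may do this in any bin. The modified strong Nash equilibrium (M-SNE) resists moves of a group from one covered bin to the uncovered bin. The strong Nash equilibrium (SNE) resists every coalition that forms a new bin.

Two positive results of [3] are our starting point. First, FNE(I) is reached within $O(n^2)$ migrations, in whatever order the agents move. Second, all these equilibria except SNE have price of stability (PoS) 1, that is, some equilibrium covers the optimal number of bins. We ask three questions.

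1. Can the quadratic bound be lowered?
2. Can M-SNE and SNE be reached in polynomially many migrations? This is posed in the last section of [3].
3. How much more cooperation does a PoS of 1 survive?

The second question is not settled by the NP-hardness results of [3], since a single migration may be hard to find. Indeed, an SNE is NP-hard to compute, yet a standard argument reaches one in at most $n/2$ migrations. Our main result is that the weaker equilibria M-SNE, FNE(II) and FNE(III) can be exponentially far away, however the migrations are chosen.

Table 1 collects the answers. The lengths are worst cases over instances and initial partitions, and the exponential lower bounds are proved for infinitely many $n$.

**Table 1.** Main results

| Equilibrium or migration | In [3] | In this paper |
|---|---|---|
| FNE(I) | longest sequence $O(n^2)$ | longest sequence $\Theta(n^2)$ |
| Groups of at most $k$ agents, $k$ fixed | not considered | longest sequence $\Theta(n^{k+1})$ |
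| M-SNE | length open | shortest $\Omega(2^{n/4}/n)$, longest $O(1.89^n)$ |
| FNE(II), FNE(III) | NP-hard to compute | shortest $\Omega(2^{n/4}/n)$ |
| SNE | length open | shortest at most $n/2$ |
| FNE(III) with $k$ migrants | PoS $=1$ for $k=1$ | PoS $=1/2$ for all $k\ge2$ |

## 2 Related work

**Selfish bin covering** was introduced in [3], where FNE(I) is shown to be reached within $n(m-1)$ migrations on $m$ bins. The proof adapts a rank argument of Yu and Zhang [12], and our upper bounds use that argument too. Li, Fang and Liu [9] study the efficiency of equilibria under a different payoff rule. We know of no earlier lower bound on the number of migrations for the equilibria in Table 1.

**Packing and scheduling** offer the nearest analogues. For selfish bin packing with equal cost sharing, Dósa and Epstein [4] determine the worst-case convergence time, which is $\Theta(n^{3/2})$. Rohwedder, Safari and Vredeveld [10] construct exponentially long sequences of improving 3-swaps on two identical machines. Both results concern a badly chosen order of moves. In our exponential examples there is no choice at all.

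**Coalition formation with constraints** is studied by Hoefer [5] and by Hoefer and Wagner [6]. They show that restricting which coalitions may form can make all paths to stability exponentially long, even if the agents rank coalitions in the same way. Their constructions choose the permitted coalitions, and the network or rules that restrict them. In SBC only the sizes and $b$ can be chosen.

**Local search** has many examples in which all improving sequences are long and the outcome is PSPACE-complete to predict; see Schäffer and Yannakakis [11]. From this area we borrow the idea of copies of a circuit that take turns (Krentel [8]). We also use Karp's encoding of linear equations by a single subset sum [7], and Berger's unordered code [2].

## 3 Notations and preliminaries

Let $N$ be the set of agents, whom we identify with their items, and let $s(B)=\sum_{j\in B}a_j$. A covered set is *minimal covered* if none of its proper subsets is covered. Put $\delta(B)=s(B)$ if $B$ is covered, and $\delta(B)=\infty$ otherwise. The current bin of agent $j$ is $B(j)$.

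A partition is *rational* if it consists of minimal covered bins and one uncovered bin $U$, which we allow to be empty. Its number of bins, including $U$, is $m$. All partitions below are rational. The following migrations are the ones that the equilibria of [3] exclude.

**Definition 1.** A *group migration* moves a subset $E$ of a covered bin $B$ into $U$, where $U\cup E$ is minimal covered and $s(B\setminus E)>s(U)$. A partition is an M-SNE if it admits no group migration, and an FNE(I) if it admits none with $|E|=1$.

Since $B$ is minimal covered, $B\setminus E$ becomes the uncovered bin. So the partition stays rational, $m$ does not change, and $s(U)$ strictly increases.

**Definition 2.** In a *firing migration*, an agent $j$ enters a bin $B\ne B(j)$ and fires a set $F\subseteq B$, where $B'=(B\setminus F)\cup\{j\}$ is minimal covered and $s(B')<\min\{\delta(B),\delta(B(j))\}$. It has *type (II)* if $B=U$. A partition is an FNE(III) if it admits no firing migration, and an FNE(II) if it admits none of type (II).

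We call an instance a *two-bin instance* if $b\le s(N)<2b$. We consider sequences of firing migrations only in such instances. The resulting partition is then necessarily $(B',N\setminus B')$, so no rule for placing fired agents is needed.

The price of anarchy (PoA) is the infimum, over instances, of the number of covered bins in the worst equilibrium divided by the optimal number $OPT$. The PoS uses the best equilibrium instead.

## 4 Fireable Nash equilibrium of type (I) and small groups

Part (a) of the next lemma is the argument of [3, Lemmas 2 and 3], applied to groups.

**Lemma 1.** *In any sequence of group migrations:*

*(a) each set $E$ migrates at most $m-1$ times;*

*(b) there are at most $(m+1)(3/2^{2/3})^n=O(1.89^n)$ migrations.*

*Proof.* (a) Let $\lambda_1\le\dots\le\lambda_{m-1}$ be the sizes of the covered bins. A migration replaces one of them by a smaller number, so no $\lambda_i$ ever increases. Suppose that a migration of $E$ creates the bin of rank $i$. Since $s(U)$ increases, a later migration of $E$ creates a strictly heavier bin. That bin is heavier than the current $\lambda_i$, so its rank exceeds $i$. There are only $m-1$ ranks.

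(b) The sets $U$, $E$ and $B\setminus E$ of a migration are disjoint, so one of them has at most $n/3$ items. A given set occurs at most once as $U$, at most once as $B\setminus E$, and at most $m-1$ times as $E$. Finally,
$$\sum_{i\le n/3}\binom ni\le 2^{n/3}\sum_{i=0}^n\binom ni2^{-i}=(3/2^{2/3})^n.\qquad\square$$

For the lower bound, a group travels between two bins and counts in base $q$ by exchanging members. Whenever the count is exhausted, a fresh group arrives from another bin and reuses the same digits.

**Lemma 2.** *Let $k\ge1$ and $m\ge2$, let $q\ge3$ be odd, and let $n\ge kq+2+(m-2)(k+2)$. Some instance with $n$ items has a partition into $m$ bins that admits a sequence of $(m-1)(q^k+1)-2$ group migrations, each by exactly $k$ agents.*

*Proof.* Put
$$r=m-1,\quad L=q^k,\quad A=11rL,\quad H=nA,\quad b=H+kA-4L.$$
An item of *type* $(i,x)$ has size $A-4xq^i$. For $0\le y<L$ with base-$q$ digits $y_0,\dots,y_{k-1}$, a *$y$-group* consists of one item of each type $(i,y_i)$. An $L$-group is defined in the same way, with $y_{k-1}=q$ and all other digits 0. A $y$-group has size $kA-4y$.

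The bins are $B_0,B_1,Z_1,\dots,Z_{r-1}$, where subscripts of $B$ are read modulo 2. They are filled as follows.

- $B_1$ gets a 0-group. For $0\le i<k$ and $1\le x<q$, bin $B_x$ gets an item of type $(i,x)$.
- For $1\le h<r$, bin $B_h$ gets an item of type $(k-1,q)$. Bin $Z_h$ gets a 0-group and a filler item of size $H+2hL-1$.
- If $n$ exceeds its lower bound, the surplus items have size $A$ and go to $B_0$.
- One filler in each of $B_0$ and $B_1$ brings their sizes to $H$ and $H-2+kA$, respectively.

All items have size at least $A-4L\ge7rL$ and less than $b$.

There are rounds $t=1,\dots,rL-1$. If $L\nmid t$, a $(t\bmod L)$-group moves from $B_t$ to $B_{t+1}$. If $t=hL$, first the 0-group of $Z_h$ moves to $B_{t+1}$, and then an $L$-group moves from $B_t$ to $Z_h$. This gives $r(L+1)-2$ moves.

We first check that the required items are in $B_t$. Regard the initial 0-group as having entered $B_1$ in round 0. In round $t=hL$ with $h\ge1$, for each $i<k-1$, an item of type $(i,0)$ leaves $B_t$ and another enters $B_{t+1}$. We identify these two items.

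Now fix a type $(i,x)\ne(k-1,0)$ with $x<q$. Its item must pass from $B_t$ to $B_{t+1}$ exactly when digit $i$ of $t$ is $x$. Successive such rounds differ by $1$ or by $q^{i+1}-q^i+1$, and both numbers are odd. So each use leaves the item in the right bin for the next use. The first use is in round $xq^i\equiv x\pmod2$, which agrees with the initial placement.

Two types remain. An item of type $(k-1,0)$ enters $B_{hL+1}$ in round $hL$ and serves in the next $q^{k-1}-1$ rounds. The item of type $(k-1,q)$ needed in round $hL$ is waiting in $B_h=B_{hL}$.

Next we check that the moves are group migrations. By induction, after round $t$,
$$s(B_t)=H+2t,\qquad s(B_{t+1})=H+2t-2+kA-4(t\bmod L).$$
Thus in round $t$ the size of the lightest bin rises from $H+2t-2$ to $H+2t$, passing through $H+2t-1$ if $L\mid t$. These sizes are below $b$, and every move goes to the lightest bin. All other bins always have size between $b$ and $H+kA+2rL\le b+6rL$. As every item exceeds $6rL$, they are minimal covered. $\square$

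**Theorem 1.** *(a) For fixed $k$, the longest sequence of group migrations by at most $k$ agents each has length $\Theta(n^{k+1})$. On $m$ bins with $2\le m\le n/(2k+4)$, it has length $\Theta(mn^k)$.*

*(b) For $k=1$ and $2\le m=o(n)$, the length is $(1-o(1))n(m-1)$. Thus the bound of [3] for FNE(I) is asymptotically exact in this range.*

*Proof.* Lemma 1(a) gives the upper bound $(m-1)\sum_{i=1}^k\binom ni$. For the lower bounds, take the largest odd $q$ allowed in Lemma 2. If $m\le n/(2k+4)$, then $q\ge n/(2k)-2$. If $k=1$, then $q\ge n-3m+3$. $\square$

## 5 Modified strong Nash equilibrium

In Lemma 2 the agents could take shortcuts. We now exclude all shortcuts, with a construction that also covers FNE(II) and FNE(III). It rests on one observation: with two bins, successive uncovered bins in a sequence of group migrations are disjoint. So we look for a family of sets whose disjointness graph is a long path, and which can be singled out by total size alone.

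### 5.1 Definitions and a simulation

**Definition 3.** A *linear family* $\mathcal F$ on a finite set $V$ consists of all subsets whose incidence vectors solve a given system of integer linear equations, one of which has a positive coefficient at every element. It is *proper* if:

(P1) it has two disjoint nonempty members whose union is not $V$;

(P2) $|Y\setminus X|\ge2$ for all distinct members $X,Y$.

Given weights $w:V\to\mathbb Z$, a *step* leads from a member $X$ to a member $Y$ with $X\cap Y=\emptyset$ and $w(Y)>w(X)$. We write $W=\sum_j|w_j|$.

**Lemma 3.** *From the system and $w$, one can compute in polynomial time integer sizes $a_j>4W$ and an integer $T$ such that $s(X)=T+w(X)$ for $X\in\mathcal F$, and $|s(X)-T|>W$ for every other $X\subseteq V$.*

*Proof.* Let the equations be $\sum_jc_{ij}z_j=\gamma_i$ for $1\le i\le\mu$, with the positive one last. Put
$$D=1+5W+\sum_i\Big(|\gamma_i|+\sum_j|c_{ij}|\Big),\qquad a_j=w_j+\sum_iD^ic_{ij},\qquad T=\sum_iD^i\gamma_i.$$
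Then $a_j\ge D^{\mu-1}\big(D-W-\sum_{i<\mu}|c_{ij}|\big)>4W$.

For $X\subseteq V$ let $\rho_i=\sum_{j\in X}c_{ij}-\gamma_i$, so that $s(X)-T=w(X)+\sum_iD^i\rho_i$. If $X\in\mathcal F$, every $\rho_i$ vanishes. Otherwise take the largest $i$ with $\rho_i\ne0$. Then
$$|s(X)-T|\ge D^{i-1}\Big(D-W-\sum_{l<i}|\rho_l|\Big)>W.\qquad\square$$

**Lemma 4.** *Let $\mathcal F$ be a proper linear family with weights $w$. Each of the following two-bin instances can be built in polynomial time.*

*(a) An instance on $V$ in which every $X\in\mathcal F$ is the uncovered bin of a rational partition, and the group migrations from this partition correspond exactly to the steps from $X$. The step to $Y$ moves the group $V\setminus(X\cup Y)$.*

*(b) An instance on $V\cup\{\star\}$ in which, for every $X\in\mathcal F$, the set $X\cup\{\star\}$ is the covered bin of a rational partition, and the firing migrations from this partition correspond exactly to the steps from $X$. All of them have type (II).*

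*Proof.* In (a) apply Lemma 3 to $w$, and in (b) apply it to $-w$. In both cases (P1) gives
$$T+W>4W,\qquad s(V)>2(T-W)+4W=2(T+W).$$

(a) Let $b=s(V)-T-W$. Then $b>T+W$, so members of $\mathcal F$ are uncovered and $b\le s(V)<2b$. For $X\in\mathcal F$,
$$s(V\setminus X)-b=W-w(X)\in[0,2W],$$
so $V\setminus X$ is minimal covered. For $X$ as in (P1), this bin has at least two items and $X$ is uncovered. Hence every item is smaller than $b$.

Suppose that a group migration changes the uncovered bin from $X\in\mathcal F$ to $Y$. Then $Y\subseteq V\setminus X$ and $s(Y)>s(X)\ge T-W$. Also $s(Y)\le T+W$, because $V\setminus Y$ is covered. So $Y\in\mathcal F$, and this is a step. Conversely, for any step from $X$ to $Y$, the group $V\setminus(X\cup Y)$ satisfies Definition 1.

(b) Let $b=s(V)+1$ and $a_\star=b-T+W$. The inequalities above give $2W<a_\star<b$. So this is a two-bin instance, and every covered set contains $\star$. For $X\in\mathcal F$ we have $s(X\cup\{\star\})-b=W-w(X)\in[0,2W]$, so $X\cup\{\star\}$ is minimal covered.

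A firing migration creates a lighter covered bin $Y\cup\{\star\}$. Then $T-W\le s(Y)<s(X)\le T+W$, so $Y\in\mathcal F$ and $w(Y)>w(X)$. If the migrant had entered the covered bin, we would have $|Y\setminus X|=1$, contrary to (P2). So it entered the uncovered bin. It must then be $\star$, and $Y\subseteq V\setminus X$. Conversely, a step from $X$ to $Y$ is realized when $\star$ enters $V\setminus X$ and fires everyone outside $Y$. $\square$

### 5.2 The counter

A *register of range* $L\ge2$ is a finite set $R$ divided into blocks. Each element has an integer *value* and a positive integer *count*, and each block has a *target*. A *codeword* is a subset whose total count in every block equals the target. We require that there be exactly $L$ codewords $C(0),\dots,C(L-1)$, where $C(x)$ has total value $x$.

Write $\overline C(x)=R\setminus C(x)$. Counts are positive, so no codeword contains another, and the same holds for their complements. We use two kinds of register.

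- The *binary register*, of range $2^d$, is the Berger code. It has one block, with target $d$. There are $d$ elements of count 1, with values $1,2,\dots,2^{d-1}$. There are also $\ell=\lceil\log_2(d+1)\rceil$ elements of value 0, with counts $1,2,\dots,2^{\ell-1}$. Every subset of the first $d$ elements extends to exactly one codeword.
- The *$q$-ary register*, of range $q^g$, has blocks $i=0,\dots,g-1$, each with target 1. Block $i$ has $q$ elements of count 1, with values $0,q^i,\dots,(q-1)q^i$. Every codeword has $g$ elements.

Let $V$ consist of four copies $R_0,\dots,R_3$ of a register and six markers $f_0,f_1,f_2,f_3,e_0,e_1$. Define $X_t$ for $0\le t\le4L-2$ by the following table. We call $t\bmod4$ the *phase* of $X_t$.

| | $R_0$ | $R_1$ | $R_2$ | $R_3$ | markers |
|---|---|---|---|---|---|
| $X_{4x}$ | $\overline C(x)$ | $C(x)$ | $\emptyset$ | all | $f_0,e_0$ |
| $X_{4x+1}$ | $\emptyset$ | $\overline C(x)$ | $\overline C(x)$ | $\emptyset$ | $f_1,e_1$ |
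| $X_{4x+2}$ | all | $\emptyset$ | $C(x)$ | $\overline C(x)$ | $f_2,e_0$ |
| $X_{4x+3}$ | $\emptyset$ | $\overline C(x+1)$ | $\overline C(x)$ | $\emptyset$ | $f_3,e_1$ |

**Lemma 5.** *The sets $X_t$ form a proper linear family, and there are weights with $w(X_t)=t$. Two members $X_t,X_u$ are disjoint iff $|t-u|=1$. In that case $V\setminus(X_t\cup X_u)$ consists of two codewords and two markers.*

*Proof.* **Equations.** We use the name of a marker for its 0/1 variable, and write $v_i$ for the total value chosen from $R_i$. First require
$$f_0+f_1+f_2+f_3=1,\qquad e_0-f_0-f_2=0,\qquad e_1-f_1-f_3=0.\tag{1}$$
For each block of each register, the count prescribed by the table depends only on the phase $p$. Call it $\kappa_p$, and require
$$(\text{count chosen from the block})-\sum_p\kappa_pf_p=0.\tag{2}$$
By (1), a solution has a phase. By (2), its part in each register is empty, full, a codeword or a complemented codeword, as in that row of the table. Only the numbers encoded in two of the registers remain free. Substituting each row shows that they are related as in the table iff
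$$v_0+v_1-v_2-v_3+f_3=0.\tag{3}$$
So the solutions of (1)–(3) are exactly the $X_t$. The sum of all equations (1) and (2), plus a large multiple of the first, has only positive coefficients. We add it to the system.

**Weights.** Let $\nu$ be the total value of a register. In the table, $-(v_0+v_2+2v_3)$ equals $x-3\nu$ in even phases and $x-\nu$ in odd phases. Hence the linear function
$$w=-4(v_0+v_2+2v_3)+12\nu e_0+4\nu e_1+f_1+2f_2+3f_3$$
satisfies $w(X_t)=t$.

**Disjointness.** Members of equal parity share $e_0$ or $e_1$. For the other pairs, note that $C(x)\cap\overline C(y)=\emptyset$ iff $x=y$. The set $X_{4x}$ can meet a member of odd phase only in $R_1$, and so avoids exactly those with index $4x\pm1$. The set $X_{4x+2}$ can meet one only in $R_2$, and so avoids exactly those with index $4x+1$ or $4x+3$.

Two consecutive members miss two markers. They also miss one codeword in each of $R_0,R_2$ if one of them has phase 0, and one in each of $R_1,R_3$ otherwise. They miss nothing else. This also proves (P1).

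**Property (P2).** We find two elements of $X_t\setminus X_u$ for $t\ne u$.

- If the parities differ, take the two markers of $X_t$.
- If the phases are equal, each of the two encoding registers supplies an element.
- If the phases are 0 and 2, take the marker $f_p$ of $X_t$ and an element of its codeword in $R_1$ or $R_2$.
- If the phases are 1 and 3, the two sets hold different complemented codewords in $R_1$ or in $R_2$. This supplies one element, and the marker $f_p$ of $X_t$ is another. $\square$

### 5.3 Main results

**Theorem 2.** *Let $d\ge1$ and $n=4d+4\lceil\log_2(d+1)\rceil+6$.*

*(a) There is a two-bin instance with $n$ items, whose sizes have $O(n)$ bits, and a rational partition from which exactly one sequence of group migrations leads to an M-SNE. Its length is $2^{d+2}-2=\Omega(2^{n/4}/n)$.*

*(b) With $n+1$ items, the same holds for firing migrations and FNE(III), and for firing migrations of type (II) and FNE(II).*

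*(c) For all $g\ge1$ and $q\ge2$, there is a two-bin instance with $4gq+6$ items and a rational partition from which the only sequence of group migrations to an M-SNE has length $4q^g-2$. Each of its groups has $2g+2$ agents.*

*Proof.* By Lemma 5, the only step from $X_t$ leads to $X_{t+1}$, and there is no step from $X_{4L-2}$. Apply Lemma 4 and start at $X_0$.

For (a) and (b), use the binary register. Here $2^d=2^{(n-6)/4-\ell}$ and $2^\ell\le2d$. There are nine equations, and all coefficients and weights have $O(d)$ bits, so the sizes from Lemma 3 have $O(n)$ bits. For (c), use the $q$-ary register. $\square$

**Corollary 1.** *Over instances with at most $n$ items, the worst-case length of a shortest sequence of group migrations to an M-SNE is $2^{\Theta(n)}$.*

*Proof.* Combine Theorem 2(a) with Lemma 1(b). $\square$

**Theorem 3.** *For each of M-SNE, FNE(II) and FNE(III), the following problem is PSPACE-complete. Given a two-bin instance, a rational partition and an agent, does some sequence of the corresponding migrations end in an equilibrium where that agent has positive payoff?*

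*Proof.* We can guess migrations one at a time and test for equilibrium by enumeration. So the problem lies in NPSPACE, which equals PSPACE.

For hardness, take a deterministic polynomial-space decider and an input. Encode its configurations by $u$ bits, one of which signals acceptance, and let halting configurations repeat. The machine has halted after $K=2^u-1$ steps.

A word $x$ of $2u+1$ bits holds a clock in its top $u+1$ bits and a configuration in the others. Call $x$ *valid* if its top bit is 0. For valid $x$, let $\varphi(x)$ increment the clock and advance the configuration, treating meaningless configurations arbitrarily. Then $\varphi(x)>x$ as integers, and $\varphi$ can be computed by a NAND circuit constructible in polynomial time. Let $x^0$ hold clock 0 and the initial configuration. Its iterates $x^0,\dots,x^K$ are valid, and $\varphi(x^K)$ is not.

Describe each gate $z=\mathrm{NAND}(z',z'')$ by the equation $z'+z''+2z-\sigma=2$, with a new 0/1 variable $\sigma$. Require the top input bit to be 0. Give every variable $z$ a partner $\bar z$ with $z+\bar z=1$. This system has exactly one 0/1 solution for each valid input, and no others.

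Take three copies of the system, indexed by $p\in\mathbb Z_3$, with inputs $x_{p,i}$ and outputs $y_{p,i}$. Multiply the right-hand sides of copy $p$ by a new variable $f_p$, and require $f_0+f_1+f_2=1$. If $f_p=0$, all variables of copy $p$ vanish. Finally add variables
$$r_{p,i}=x_{p,i}+\bar y_{p-1,i},\qquad r'_{p,i}=\bar x_{p,i}+y_{p-1,i}.$$
There is one solution $X(p,x)$ for each $p$ and each valid $x$. All solutions have the same cardinality, which gives the positive equation. Put weight $2^i$ on each $x_{p,i}$ and 0 elsewhere, so that $w(X(p,x))=x$.

Members with the same $p$ share $f_p$. The sets $X(p,x)$ and $X(p+1,x')$ can meet only in the elements $r_{p+1,i}$ and $r'_{p+1,i}$, and they are disjoint iff $x'=\varphi(x)$. Since $\varphi$ increases the weight, the only possible step from $X(p,x)$ leads to $X(p+1,\varphi(x))$. It exists iff $\varphi(x)$ is valid.

Property (P1) holds because $X(0,x^0)$ and $X(1,x^1)$ both miss $f_2$. For (P2), consider $X(p,x)\setminus X(p',x')$. If $p\ne p'$, it contains $f_p$ and one of $x_{p,0},\bar x_{p,0}$. If $p=p'$ and the words differ in bit $i$, it contains one of $x_{p,i},\bar x_{p,i}$ and one of $r_{p,i},r'_{p,i}$.

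Apply Lemma 4 and start at $X(0,x^0)$. The unique sequence ends at $X(K\bmod3,x^K)$. Let $z$ be the input variable of copy $K\bmod3$ that signals acceptance. The machine accepts iff agent $\bar z$ ends in the covered bin of instance (a), and also iff agent $z$ ends in the covered bin of instance (b). $\square$

## 6 Strong Nash equilibrium

In a *coalition migration*, a minimal covered set $B$ with $s(B)<\delta(B(j))$ for all $j\in B$ forms a new bin. Covered bins that $B$ does not meet are unchanged. The remaining items are regrouped in any way that keeps the partition rational. An SNE is a partition that admits no coalition migration.

The next fact is the usual greedy argument for commonly ranked coalitions [1, 6], and is implicit in [3, Lemma 5]. We include it to complete the answer to the second question.

**Proposition 1.** *From any rational partition, an SNE can be reached by at most $n/2$ coalition migrations.*

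*Proof.* We declare bins *finished* one at a time. While the unfinished items contain a covered set, let $B$ be a lightest one. If an unfinished bin has size $s(B)$, declare it finished. Otherwise $B$ can migrate; let it do so and declare it finished. Each finished bin has at least two items, so there are at most $n/2$ migrations.

At the end, every covered set meets a finished bin. It is no lighter than the earliest finished bin that it meets, so it cannot migrate. $\square$

## 7 Fireable Nash equilibria with several migrants

The migrations of Definitions 1 and 2 involve only two bins, and their equilibria have PoS 1 [3]. We now allow migrants from different bins to move together.

**Definition 4.** A rational partition is a *$k$-FNE* if there are no bin $B$, nonempty set $J$ of at most $k$ agents outside $B$, and set $F\subseteq B$ such that $B'=(B\setminus F)\cup J$ is minimal covered, $s(B')<\delta(B)$, and $s(B')<\delta(B(j))$ for all $j\in J$.

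A 1-FNE is the same as an FNE(III). Every SNE is a $k$-FNE, so these equilibria exist.

In the example of [3] showing that SNE has PoS $1/2$, a large coalition of tiny items deserts the large items. We add a few items of intermediate sizes, which let the tiny items desert two at a time.

**Theorem 4.** *For every $k\ge2$, both the PoA and the PoS of $k$-FNE equal $1/2$.*

*Proof.* A rational partition with $p$ covered bins has $s(N)<(2p+1)b$, so $OPT\le2p$. It remains to give instances in which every 2-FNE covers about $OPT/2$ bins.

Let $h\ge2$, $Q=4^h$ and $b=2^hQ$. There are $2^h$ *large* items of size $b-1$. A *small* item of level $i$ has size $2^iQ+3^i$ and *nominal size* $2^i$. There are $2^h$ items of level 0, and two of each level $1,\dots,h-1$. Pairing the large items with those of level 0 gives $OPT\ge2^h$.

The terms $3^i$ of all small items add up to less than $Q$. So a set of small items is covered iff its nominal size is at least $2^h$. Both this nominal size and $2^h$ are multiples of the nominal size of the smallest member. Hence the set is minimal covered iff its nominal size is exactly $2^h$. Call such a set *tight*. Its size is less than $b+Q$. Every other minimal covered set is a pair containing a large item, and has size at least $b+Q$.

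Consider a 2-FNE, and call a small item *free* if its bin is not tight. A free item strictly prefers every tight set containing it to its present bin. We claim that each level has at most one free item. Otherwise let $i$ be the highest level with two free items $j,j'$.

**Case 1:** $i=h-1$. The set $\{j,j'\}$ is tight. The two items lie in different bins, since a bin containing both would equal $\{j,j'\}$ by minimality. So $j$ can enter the bin of $j'$ and fire all its other members, a contradiction.

**Case 2:** $i<h-1$. By the choice of $i$, some item of level $i+1$ lies in a tight bin. Then $j$ and $j'$ can enter this bin and fire that item. The bin stays tight and becomes lighter by $3^{i+1}-2\cdot3^i>0$, again a contradiction.

Thus at most $h$ covered bins pair a large item with a small one. At most $2^{h-1}$ bins hold two large items. The total nominal size is less than $3\cdot2^h$, so at most two bins are tight. The ratio is therefore at most $(2^{h-1}+h+2)/2^h$, which tends to $1/2$. $\square$

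## 8 Further discussions

The distance to an equilibrium is not monotone in the freedom given to the agents. It is polynomial for FNE(I) and for SNE, and exponential for the three concepts between them. Large sizes are necessary in Theorem 2(a), since $s(U)$ can increase fewer than $b$ times.

The following questions remain open.

1. What is the base of the exponential for M-SNE? For shortest sequences it lies between $2^{1/4}$ and $3/2^{2/3}$. For longest sequences, Lemma 2 with $q=3$ and $m=2$ raises the lower end to $3^{1/3}$.
2. How long can a *shortest* sequence be when groups have at most $k$ agents? Theorems 1 and 2(c) place the exponent between $\lfloor k/2\rfloor-1$ and $k+1$. In particular, a well-chosen order might always reach FNE(I) in $o(n^2)$ migrations.
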